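\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.15in]{geometry}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Memory and the Cost of Ergodic Averages]{The Price of a Free Lunch: Memory and the Cost of Ergodic Averages in Subsampling MCMC}
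\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subsampling MCMC aims to estimate posterior integrals to accuracy $\eps$ with fewer than the $n\eps^{-2}$ data reads of a full-data chain. Johndrow, Pillai and Smith asked whether nonreversible algorithms can escape lower bounds based on the spectral gap, and so improve the dependence on $\eps$. We show that the answer depends on memory. Our lower bounds concern the error for the worst bounded test function, and cover every algorithm that outputs a nonnegatively weighted average and keeps its state and control variates in $S$ bits. For logistic regression with Gaussian covariates, a Gaussian prior and dimension $d$ proportional to $n$, algorithms with $d^{1+o(1)}$ bits need $n\eps^{-2+o(1)}d^{-o(1)}$ reads, down to stretched-exponentially small $\eps$. For a logistic model that selects a fixed number $s$ of weak effects, each from $N$ orthonormal features, we find the optimal cost. If $n\ge N^3$, $\eps\ge n^{-1/3}$ and $S\ge C\log n$, it is $n\max_{0\le p\le s}\min(N^p,\eps^{-2})/S^p$ up to powers of $\log n$. For $S=N^\alpha$ with $0<\alpha<1$, this equals $n\eps^{-2(1-\alpha)}$ at $\eps^{-2}=N,\dots,N^s$, while stationary reversible chains need $n\eps^{-2}/S$ reads, again up to logarithms.
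\end{abstract}

\maketitle

\section{Introduction}

A standard Markov chain Monte Carlo (MCMC) algorithm reads all $n$ observations at each step, and it needs on the order of $\eps^{-2}$ steps to estimate a posterior integral to within $\eps$. Subsampling algorithms read fewer observations per step, in the hope of beating the total of $n\eps^{-2}$ reads. One pass through the data is usually needed in any case, so the real issue is the dependence on $\eps$.

Johndrow, Pillai and Smith \cite{JPS} singled out this question and approached it through the spectral gap. For a reversible chain, the gap governs the error of ergodic averages. For a nonreversible chain it need not. The herded Gibbs sampler \cite{Herded} is deterministic and has no gap, yet for some targets its averages converge at rate $1/t$. The main open problem of \cite{JPS} is whether subsampling algorithms can profit from this effect for more general targets.

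We show that they can, and that the price is memory. We bound the error of ergodic averages directly, for arbitrary algorithms with arbitrary control variates, in terms of the number of bits that the algorithm keeps. Informally, our conclusions are as follows.

\begin{enumerate}
\item \emph{With the memory of an ordinary Markov chain, the exponent of $\eps$ cannot be improved.} We prove this for logistic and linear regression with Gaussian covariates and dimension proportional to $n$ (Theorem \ref{ThmDense}). The algorithm may be nonreversible, deterministic, adaptive or biased.
\item \emph{With more memory, the exponent can be improved, but only by a definite amount.} For a sparse logistic model with tall data and weak effects, we find the optimal cost as a function of memory and accuracy, up to logarithms (Theorem \ref{ThmSparse}). We do the same for linear regression over a range of accuracies (Theorem \ref{ThmLinear}).
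\item \emph{Reversible chains cannot make this improvement.} In the same models, a stationary reversible chain whose memory is well below the size of the natural summary statistics gains at most a factor proportional to its memory (Theorem \ref{ThmRev}).
\end{enumerate}

\subsection{Closely Related Work}

The bounds of \cite{JPS} concern spectral gaps, and their hypotheses must be checked anew for each family of control variates. Pillai, Smith and Zaman \cite{PSZ} treat an important nonreversible algorithm, stochastic gradient Langevin dynamics, building on \cite{Nag}. They bound the total variation error of the law of one iterate. Their argument uses independent minibatches, and they leave general precomputation open. Zhang, Cooper and De Sa \cite{ZCD} bound the batch size of a class of exact minibatch Metropolis--Hastings algorithms.

None of these results constrains the averages of a deterministic or strongly antithetic algorithm. There is also a limit to arguments that rely on some observations being unread, since they stop once the algorithm has seen all the data. Our bounds continue to grow after polynomially many passes, and in Theorem \ref{ThmDense} after stretched-exponentially many.

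\subsection{Illustrative Example: What Can Memory Buy?}\label{SecIllus}

Suppose that $\theta=(\theta_1,\theta_2)$ ranges over an $N\times N$ grid, that the posterior is proportional to $w_1(\theta_1)w_2(\theta_2)$, and that each value $w_l(j)$ takes a pass through the data to compute. With room for $2M$ numbers, one pass gives the weights of a whole $M\times M$ box. Averaging over $J$ independent random boxes gives a variance of order $1/(JM)$. This is the gain from running $M$ chains side by side.

Now choose the boxes so that every row and every column of the grid is covered equally often. This takes $J\ge N/M$ passes. The part of an integrand that is additive in $\theta_1$ and $\theta_2$ is then summed exactly, and the variance drops to order $1/(JM^2)$. With more coordinates, each further level of balance gains another factor of $M$. Theorem \ref{ThmSparse} makes this precise, and shows that no other use of the memory does better.

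\subsection{Literature Review}

For regular models of fixed dimension, control variates allow exact algorithms to read $O(1)$ observations per step \cite{BFR,Cornish,Prado}, and \cite{ABR} gives scaling limits for the zig-zag sampler in this regime. Section \ref{SecNon} explains why our lower bounds must concern other regimes. Herding \cite{Herded} and Markov chain quasi-Monte Carlo \cite{CDO} seek faster rates in the number of steps. The rate $1/t$ in \cite{Herded} is proved for independent variables and for complete graphs, where the sampler stores exponentially many weights.

Memory lower bounds are known for learning from a stream of fresh samples \cite{Raz,SSV} and for sketches of the logistic loss \cite{DDK}. Our algorithms may return to any observation as often as they like. The closer precedent is the time--space tradeoff for sorting of Borodin and Cook \cite{BC}, from which we take the device of cutting a run into blocks and taking a union bound over the state at the start of each block. A Monte Carlo algorithm has no individually correct outputs to count, so the main new step is a geometric substitute for that count.

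We borrow several other tools. Our use of tensor powers follows Welch \cite{Welch}, and Lemma \ref{LemFeature} is Rietz's projection argument \cite{Rietz}. Appendix \ref{AppDense} combines a leave-one-out argument, as in \cite{SC}, with the projection argument of \cite{DF}. The moment bound in Appendix \ref{AppSparse} is an analogue of the level-$k$ inequalities \cite{OD}. Our algorithms use randomized orthogonal arrays \cite{Bush,Owen}, random orthogonal frames \cite{GM}, and the harmonic analysis of averages over random subspheres \cite{KR}.

\subsection{Paper Guide}

Section \ref{SecNot} defines algorithms and their cost, and states our results for specific models. Section \ref{SecGen} states the abstract theorem behind the lower bounds. Section \ref{SecAlg} gives the matching algorithms, and Section \ref{SecDisc} discusses limitations and open problems. The lower bounds are proved in the appendices.

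\section{Notation and Main Applications}\label{SecNot}

\subsection{Basic Notation}

The data $Z=(Z_1,\dots,Z_n)$ are i.i.d., and $\Pi=\Pi_Z$ is the posterior on a parameter space $\Theta$. We write $\mu(f)=\int f\,d\mu$ and $[n]=\{1,\dots,n\}$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and $\|\cdot\|_p$ is an $L^p$ norm. Positive constants $c,C$ may change from line to line, and depend only on quantities that are declared fixed. We write $A\approx B$ if $A$ and $B$ agree up to a factor $(\log n)^C$. Throughout, $0<\eps\le1$ and
\[
k=\eps^{-2}
\]
is the desired effective sample size.

\subsection{Algorithms, Memory and Cost}

\begin{defn}\label{DefAlg}
An \emph{algorithm with memory $S$} has a state in $\{0,1\}^S$ and a random seed $U$, independent of $Z$, which it may consult freely. Its initial state is $H(Z,U)$. At step $t=0,1,\dots$ it uses $t$, $U$ and its state to do the following.
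\begin{enumerate}
\item It emits a finite nonnegative measure on $\Theta$, possibly zero.
\item It either halts or chooses an index $i\in[n]$. In the second case it \emph{reads} $Z_i$, and uses $Z_i$ to update its state.
\end{enumerate}
All of these maps, including $H$, are arbitrary measurable functions. The algorithm must halt almost surely, having emitted positive mass. Its \emph{output} $\nu$ is the sum of the emitted measures, normalized to be a probability measure.
\end{defn}

The map $H$ supplies the control variates and the starting point, which could even be an exact posterior draw rounded to finite precision. Emitting point masses gives the usual ergodic averages. Emitting other measures gives weighted, Rao--Blackwellized or continuous-time averages. The definition thus covers finite-precision implementations of minibatch Metropolis--Hastings, stochastic gradient methods, piecewise deterministic samplers and herding. Some limit on precision is needed, since one real number can encode the entire dataset. Emitted measures may be continuous, so rounding the state does not force $\nu$ onto a grid.

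We measure the error by
\[
\err(z)^2=\sup_{f:\Theta\to[-1,1]}\E\big[(\nu(f)-\Pi_z(f))^2\,\big|\,Z=z\big].
\]
The average of $t$ independent posterior draws has $\err^2\le1/t$. An algorithm is \emph{$\eps$-accurate} if $\P[\err(Z)\le\eps]\ge1/2$. Its \emph{cost} is
\[
n+\sup_z\E[\text{number of reads}\mid Z=z].
\]
We therefore charge a single pass for the control variates, however hard they are to compute, and nothing for arithmetic. Let $\Cost(S,\eps)$ be the infimum of the costs of $\eps$-accurate algorithms with memory $S$.

\subsection{Application to High-Dimensional Regression}

\begin{assumption}\label{AssDense}
Fix $\tau>0$ and $\Lambda\ge1$, and let $d/\Lambda\le n\le\Lambda d$. The observations $Z_i=(x_i,y_i)$ satisfy $x_i\sim\mc N(0,I_d)$ and $\E y_i^2\le\Lambda$. The posterior on $\R^d$ has density proportional to
\[
\exp\Big(-\frac{d|\theta|^2}{2\tau^2}-\sum_{i=1}^n\psi(y_i,x_i\cdot\theta)\Big).
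\]
Here either $\psi(y,t)=\log(1+e^{-yt})$ and $y_i\in\{-1,1\}$ (logistic regression), or $\psi(y,t)=(y-t)^2/2$ (linear regression).
\end{assumption}

The prior is scaled so that linear predictors are of order one. The model need not be correctly specified. We write the memory as $S=md$, so that storing a few parameter vectors corresponds to $m$ of order $\log d$.

\begin{thm}[No free lunch for ergodic averages]\label{ThmDense}
Under Assumption \ref{AssDense} there is $c>0$ such that, for all large $d$, all $\log d\le m\le cd$, all $\eps$ and all even $p\ge2$,
\begin{align}
\Cost(md,\eps)&\ge c\,n\,\frac{\min(d,k)}{m},\label{EqDense1}\\
\Cost(md,\eps)&\ge n\,\min\Big\{\Big(\frac{cd}{p\sqrt m}\Big)^p,\ \Big(\frac cm\Big)^pk\Big\}.\label{EqDense2}
\end{align}
\end{thm}

\begin{proof}
See Appendix \ref{AppDense}.
\end{proof}

When $m$ is of order $\log d$, Inequality \eqref{EqDense1} charges $cn/\log n$ reads for each of the first $d$ effective samples. Inequality \eqref{EqDense2} carries this to much higher accuracy.

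\begin{corollary}\label{CorDense}
In the setting of Theorem \ref{ThmDense}, the following hold as $d\to\infty$.
\begin{enumerate}[(a)]
\item If $m=d^{o(1)}$ and $\eps\ge\exp(-d^{1-a})$ for a fixed $a\in(0,1)$, then
\[
\Cost(md,\eps)\ge n\,\eps^{-2+o(1)}\,d^{-o(1)}.
\]
\item If $m\le d^\alpha$ and $k=d^\kappa$ for fixed $\alpha\in(0,1]$ and $\kappa>0$, then
\[
\Cost(md,\eps)\ge c\,n\,k^{(2-\alpha)/(2+\alpha)}d^{-2\alpha}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $p\ge2$ be the least even integer with $d^{ap/2}\ge k$. Then $p\le2+2\log k/(a\log d)=O(d^{1-a})$. The first term of the minimum in \eqref{EqDense2} is at least $d^{ap/2}\ge k$, and $(c/m)^p\ge(dk)^{-o(1)}$. For (b), take the least even $p\ge2\kappa/(2+\alpha)$.
\end{proof}

The exponent $2$ in (a) is that of ordinary full-data samplers \cite{DCWY}. Part (b) with $\alpha=1$ shows that the cost grows like a power of $1/\eps$ even when the control variates contain a small constant number of bits for every entry of the design matrix.

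For linear regression, the first two cases of Theorem \ref{ThmDense} are sharp.

\begin{thm}[Optimal cost for linear regression]\label{ThmLinear}
Consider linear regression under Assumption \ref{AssDense}. For large $d$, $C\log d\le m\le cd$ and $k\le d^2m$,
\[
\Cost(md,\eps)\approx n\,\max\Big\{1,\ \frac{\min(d,k)}m,\ \frac k{m^2}\Big\}.
\]
\end{thm}

\begin{proof}
The lower bound is Theorem \ref{ThmDense} with $p=2$. The upper bound is proved in Section \ref{SecFrames}.
\end{proof}

\subsection{Application to Tall Data}

In our second model the parameter has a fixed number of coordinates, and the sample size is much larger than every other dimension.

\begin{assumption}\label{AssSparse}
Fix $s\in\mathbb N$, $\tau>0$ and $\Lambda\ge1$. Let $N$ be a power of $2$ and let $n\ge N^3$. The covariates $x_{il}$, for $i\in[n]$ and $l\in[s]$, are i.i.d.\ with law $P$. The features $\phi_1,\dots,\phi_N$ are orthonormal in $L^2(P)$, have mean zero, and are bounded by $\Lambda$. The parameter $\theta\in[N]^s$ has the uniform prior, and the likelihood of $y_i\in\{-1,1\}$ is
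\[
\frac1{1+e^{-2y_iu_i(\theta)}},\qquad u_i(\theta)=\frac\tau{\sqrt n}\sum_{l=1}^s\phi_{\theta_l}(x_{il}).
\]
The responses are drawn from this model at some parameter value, or are fair signs independent of the covariates.
\end{assumption}

With $P$ uniform on $\{-1,1\}^N$ and $\phi_j$ the $j$th coordinate, this is logistic variable selection with one active variable in each of $s$ groups. With $P$ uniform on $[0,1]$ and $\phi_j(x)=\sqrt2\cos(\pi jx)$, it is a search for $s$ unknown frequencies. Effects of size $n^{-1/2}$ are comparable to their standard errors, so the data reweight the candidates without settling on one.

\begin{thm}[Optimal cost for tall data]\label{ThmSparse}
Under Assumption \ref{AssSparse}, for large $N$, $S\ge C\log n$ and $\eps\ge n^{-1/3}$,
\begin{equation}\label{EqStair}
\Cost(S,\eps)\approx n\,\max_{p\in\{0,\dots,s\}}\frac{\min(N^p,k)}{S^p}.
\end{equation}
The lower bound holds for every $\eps$. The upper bound is attained by an algorithm that has no control variates, reads the data in cyclic order, and is deterministic once $2s$ random elements of $[N]$ have been drawn.
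\end{thm}

\begin{proof}
See Section \ref{SecScan} for the upper bound and Appendix \ref{AppSparse} for the lower bound.
\end{proof}

As a function of $k$, the right side of \eqref{EqStair} is a staircase whose pieces are alternately linear and flat. If $S=N^\alpha$ with $0<\alpha<1$, then at $k=N,N^2,\dots,N^s$ it equals
\begin{equation}\label{EqExponent}
n\,\eps^{-2(1-\alpha)}.
\end{equation}

\subsection{Application to Reversible Chains}

For each dataset, let $X_0,X_1,\dots$ be a stationary reversible Markov chain. Its state may contain auxiliary variables and control variates, and its stationary law is arbitrary. Suppose that it can be simulated as in Definition \ref{DefAlg} with memory $S$, using on average at most $r\in[1,n]$ reads per transition. Its output at time $t$ is $t^{-1}\sum_{u<t}Q(X_u,\cdot)$, where $Q$ is a Markov kernel from states to $\Theta$ that does not depend on the data. The cost of this output is at most $n+rt$.

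\begin{thm}[Reversible chains]\label{ThmRev}
Suppose that the output at time $t$ is $\eps$-accurate.
\begin{enumerate}[(a)]
\item Under Assumption \ref{AssDense}, with $d$ large, $S=md$ and $\log d\le m\le cd$, we have $n+rt\ge cnk/m$.
\item Under Assumption \ref{AssSparse}, with $N$ large and $C\log n\le S\le N/(\log n)^C$, we have $n+rt\ge nk/(S(\log n)^C)$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{AppRev}.
\end{proof}

Take $S=N^\alpha$ and $k=N^s$, with $n$ a large enough power of $N$. By (b) and \eqref{EqExponent}, requiring reversibility multiplies the cost by at least $S^{s-1}$, up to logarithms.

\section{A General Lower Bound}\label{SecGen}

\subsection{Witnesses}

A posterior draw fits the observed data better than a parameter chosen without seeing them. We record this with a bounded function $g$, which we call a witness. An accurate algorithm must reproduce the posterior mean of $g$. Within a short stretch of its run, it can do so only by relying on what it has stored, and this forces the points emitted in that stretch to resemble one another.

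A \emph{$b$-query rule} reads $b\le n$ distinct observations, choosing each index as a deterministic function of what it has read so far. It then returns a probability measure $\mu$ on $\Theta$ that depends only on this transcript. By induction on the number of reads, the observations read form an i.i.d.\ sample, and given the transcript the unread observations are i.i.d.\ with their original law.

\begin{assumption}\label{AssWitness}
Let $b\in[n]$, $J_0\ge1$ and $\gamma,\rho>0$. There is a set $\mc G$ of datasets with $\P[Z\in\mc G]\ge3/4$. For $z\in\mc G$ there are a function $g_z:\Theta\to[-1,1]$ and a map $\Phi_z$ from $\Theta$ to the unit ball of a Euclidean space, such that:
\begin{enumerate}[(a)]
\item $\Pi_z(g_z)\ge3\gamma$ for all $z\in\mc G$;
\item the output $\mu$ of every $b$-query rule satisfies
\[
\P\big[Z\in\mc G,\ \mu(g_Z)>\gamma,\ |\mu(\Phi_Z)|<\rho\big]\le\frac{2^{-S}}{100J_0}.
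\]
\end{enumerate}
\end{assumption}

The quantity $|\mu(\Phi)|^2$ is the mean of $\ip{\Phi(\theta)}{\Phi(\theta')}$ over independent draws $\theta,\theta'$ from $\mu$, so it measures how much two draws resemble each other. The assumption involves only the model and the number $S$. Nothing has to be checked about the algorithm or its control variates.

\subsection{The Abstract Theorem}

\begin{theorem}\label{ThmGen}
Let Assumption \ref{AssWitness} hold and let $\eps\le\gamma/4$. Suppose that an $\eps$-accurate algorithm with memory $S$ has cost $T$, and that $J:=8T/b\le J_0$.
\begin{enumerate}[(i)]
\item Suppose that, for all $z\in\mc G$, we have $|\Pi_z(\Phi_z)|\le\delta$ and $\ip{\Phi_z(\theta)}{\Phi_z(\theta')}\ge0$ for all $\theta,\theta'$. Then
\[
J\ge\frac{\gamma^2\rho^2}{(\delta+4\eps)^2}.
\]
\item Let $p\ge2$ be even. Suppose that, for all $z\in\mc G$, we have $|\Pi_z(\Phi_z)|\le\rho/2$ and $\|\ip u{\Phi_z-\Pi_z(\Phi_z)}\|_{L^p(\Pi_z)}\le\delta_p$ for all unit vectors $u$. Then
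\[
J\ge\min\Big\{\frac\gamma2\Big(\frac\rho{2\delta_p}\Big)^p,\ \frac{\gamma^2}{64\eps^2}\Big(\frac\rho4\Big)^{2p}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{AppGen}.
\end{proof}

The danger in such a bound is that errors from different stretches of the run may cancel, which is exactly what herding arranges. Positivity of the inner products in (i), and of even powers in (ii), rules this out until the run is long enough to cover the posterior. The algorithms below show that cancellation can occur after that point.

\section{Examples: Algorithms That Attain the Bounds}\label{SecAlg}

\subsection{A Balanced Scan for Tall Data}\label{SecScan}

Work under Assumption \ref{AssSparse}, and define
\[
W_{lj}=\frac1{\sqrt n}\sum_{i=1}^ny_i\phi_j(x_{il}),\qquad m_l(a)=\frac1N\sum_{j=1}^Ne^{aW_{lj}},\qquad\widetilde\Pi(\theta)=\prod_{l=1}^s\frac{e^{\tau W_{l\theta_l}}}{Nm_l(\tau)}.
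\]
Let $\P_0$ be the law of the data when the responses are independent fair signs. The likelihood ratio of the model against $\P_0$ is $\prod_i(1+y_i\tanh u_i(\theta))$, whose second moment is at most $(1+\tau^2s/n)^n$. Hence every event $E$ satisfies
\begin{equation}\label{EqContig}
\P[E]\le C\,\P_0[E]^{1/2}.
\end{equation}

\begin{lemma}\label{LemSparse}
With probability tending to $1$ as $N\to\infty$, the following hold for all $l$, $j$ and $\theta$, and for $a\in\{\tau,2\tau\}$:
\[
|W_{lj}|\le L:=C\sqrt{\log n},\qquad m_l(a)=e^{a^2/2}+o(1),\qquad\Big|\frac{\Pi(\theta)}{\widetilde\Pi(\theta)}-1\Big|\le C\sqrt{\frac{\log n}n}.
\]
\end{lemma}

\begin{proof}
By \eqref{EqContig} we may work under $\P_0$. The first claim follows from Hoeffding's inequality. For $j\ne j'$ and bounded $a,a'$, orthonormality gives
\[
\E e^{aW_{lj}+a'W_{lj'}}=\Big(1+\frac{a^2+a'^2}{2n}+O(n^{-2})\Big)^n.
\]
So $m_l(a)$ has mean $e^{a^2/2}+O(1/n)$ and variance $O(1/N)$, which gives the second claim. Finally, $\Pi(\theta)/\widetilde\Pi(\theta)$ is proportional to $\exp(-\sum_i\log\cosh u_i(\theta))$, and this sum is $\frac12\sum_iu_i(\theta)^2+O(1/n)$. By Hoeffding's inequality and a union bound, it is within $C\sqrt{\log n/n}$ of $\tau^2s/2$ for all $N^s$ values of $\theta$.
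\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{ThmSparse}]
We work on the event in Lemma \ref{LemSparse}. Let $M$ be the largest power of $2$ that is at most $\min(N,S/(C\log n))$, and put $D=N/M$. A \emph{box} is a product of $s$ subsets of $[N]$, each of size $M$. To process a box, make one pass through the data and accumulate the $sM$ relevant sums $W_{lj}$ to within $1/n$. This needs $O(M\log n)$ bits. Then emit mass $\prod_le^{\tau W_{l\theta_l}}$ at each point $\theta$ of the box. The rounding and the difference between $\Pi$ and $\widetilde\Pi$ contribute $o(n^{-1/3})$ to the error, so we ignore them.

Let $K=C_0k$ for a large constant $C_0$. If $D<s$ or $K\ge N^s$, process the $D^s$ boxes of a partition of $[N]^s$. This outputs $\widetilde\Pi$ within the claimed cost. Otherwise choose $p\in\{0,\dots,s-1\}$ with $N^p\le K<N^{p+1}$. Let $J$ be the least power of $2$ with
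\[
J\ge\max(D^p,K/M^{p+1}),
\]
so that $D^p\le J\le D^{p+1}$. We will process $J$ boxes, which is again within the claimed cost.

Fix $s$ distinct elements of the field $\F_D$ and an additive subgroup of $\F_D$ of size $J/D^p$. Consider the polynomials of degree at most $p$ whose coefficient of degree $p$ lies in this subgroup. Their values at the $s$ chosen points form an additive group $\mc C\subset\F_D^s$ of size $J$. By interpolation, the projection of $\mc C$ onto at most $p$ coordinates is surjective, and its projection onto more than $p$ coordinates is injective.

Identify $[N]$ with $\F_N$, and fix a surjective additive map $\F_N\to\F_D$. Let $\Gamma_1\subset\F_N^s$ be the coordinatewise preimage of $\mc C$. Draw $a_l\in\F_N\setminus\{0\}$ and $b_l\in\F_N$ uniformly and independently, and put
\[
\Gamma=\{\theta:(a_l\theta_l+b_l)_{l\in[s]}\in\Gamma_1\}.
\]
This is a disjoint union of $J$ boxes, and the algorithm processes each of them.

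For a function $F$ on $\F_N^s$, let $\bar F$ be its average and $F_\Gamma$ its average over $\Gamma$. We claim that
\begin{equation}\label{EqOA}
\E(F_\Gamma-\bar F)^2\le\frac2K\,\overline{F^2}.
\end{equation}
Expand $F$ in the characters $\chi_\xi(\theta)=(-1)^{\sum_l\mathrm{Tr}(\xi_l\theta_l)}$, where $\mathrm{Tr}:\F_N\to\F_2$ is the field trace. Given $(a_l)$, the set $\Gamma$ is a uniform translate of a subgroup. Therefore
\[
\E(F_\Gamma-\bar F)^2=\sum_{\xi\ne0}\widehat F(\xi)^2\ \P\big[\chi_{(\xi_l/a_l)_l}\text{ is trivial on }\Gamma_1\big].
\]
Suppose that $\xi$ has $j$ nonzero coordinates. On these coordinates, $(\xi_l/a_l)_l$ is uniform over $(N-1)^j$ values. If $j\le p$, then $\Gamma_1$ projects onto all of $\F_N^j$, and the probability is zero. If $j>p$, the projection has $JM^j$ elements, so its annihilator has $N^j/(JM^j)$ elements. For large $N$ the probability is then at most $2/(JM^{p+1})\le2/K$. This proves \eqref{EqOA}.

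Put $w=N^s\widetilde\Pi$, so that $\bar w=1$ and $\overline{w^2}=\prod_lm_l(2\tau)/m_l(\tau)^2\le C$. Given $|f|\le1$, let $f_0=f-\widetilde\Pi(f)$. Since $\nu(f_0)=(wf_0)_\Gamma/w_\Gamma$,
\[
\nu(f_0)=(wf_0)_\Gamma+(1-w_\Gamma)\,\nu(f_0).
\]
Now $|\nu(f_0)|\le2$ and $\overline{wf_0}=0$, so \eqref{EqOA} gives $\E\,\nu(f_0)^2\le C/K$. This is at most $\eps^2/4$ when $C_0$ is large.
\end{proof}

\begin{remark}
The values $a_l,b_l$ and all counters fit in $O(\log n)$ bits. So the scan can be run as a time-homogeneous deterministic chain that reads one observation per step, with no further access to a seed or clock. In this respect it resembles herded Gibbs, although its balance comes from a code and not from a greedy rule.
\end{remark}

\subsection{Random Frames for Linear Regression}\label{SecFrames}

\begin{proof}[Proof of the upper bound in Theorem \ref{ThmLinear}]
Let $X$ be the design matrix and put $G=\tau^{-2}I+X^\top X/d$. With probability at least $0.99$, we have $|y|^2\le Cd$ and the spectrum of $G$ lies in $[\tau^{-2},C_1]$ for a constant $C_1$. We work on this event. The posterior is the law of
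\[
\bar\theta+d^{-1/2}(RA\omega+\sigma\zeta),\qquad\bar\theta=\frac{G^{-1}X^\top y}d,\quad\sigma^2=\frac1{2C_1},\quad A=(G^{-1}-\sigma^2I)^{1/2}.
\]
Here $R^2\sim\chi^2_d$, $\omega$ is uniform on the unit sphere, $\zeta\sim\mc N(0,I_d)$, and the three are independent.

\emph{Processing a subspace.} Let $\ell=\lfloor m/(C\log d)\rfloor\ge1$, and let $B$ be a matrix with at most $2\ell$ orthonormal columns. Put $Y=I-G/C_1$, whose spectrum lies in $[0,1-c]$. Then
\[
G^{-1}=C_1^{-1}(I-Y)^{-1},\qquad A=\sigma(I+Y)(I-Y^2)^{-1/2}
\]
are power series in $Y$ with bounded coefficients. Multiplication by $Y$ takes one pass. Horner's rule, with $O(\log d)$ bits per entry, therefore computes $\bar\theta$ and $AB$ to within $d^{-5}$ in $O(\log d)$ passes and $O(\ell d\log d)$ bits.

The algorithm then emits the law above with $\omega$ uniform on the unit sphere of the range of $B$. Because of the term $\sigma\zeta$, rounding changes this law by $O(d^{-4})=o(\eps)$ in total variation. For $|f|\le1$, set $F(\omega)=\E f(\bar\theta+d^{-1/2}(RA\omega+\sigma\zeta))$. It remains to choose subspaces whose spheres integrate $F$ accurately.

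\emph{Choosing the subspaces.} Let $\eta$ be a probability measure on the sphere, rotated by a Haar orthogonal matrix. Expand $F=\sum_qF_q$ in spherical harmonics. Then $\eta(F)$ has mean $\Pi(f)$, and Schur orthogonality and the addition formula give
\[
\var\eta(F)=\sum_{q\ge1}\lambda_q\|F_q\|_2^2\le\sup_{q\ge1}\lambda_q,\qquad\lambda_q=\iint P_q(\omega\cdot\omega')\,\eta(d\omega)\,\eta(d\omega').
\]
Here $P_q$ is the Gegenbauer polynomial with $P_q(1)=1$. Laplace's formula \cite{AH} states that $P_q(t)=\E(t+\mathrm i\sqrt{1-t^2}\,V)^q$, where $V$ is a coordinate of a uniform unit vector in $\R^{d-1}$. Thus $|P_q(t)|\le\E(t^2+V^2)^j$ whenever $q\ge2j$. Our measures will be symmetric under $\omega\mapsto-\omega$, so $\lambda_q=0$ for odd $q$.

If $\eta$ is uniform on the sphere of one $\ell$-dimensional subspace, then $\lambda_q\le1/\ell+1/(d-1)$. For $k\le d$, we average over $\lceil Ck/\ell\rceil$ independent subspaces.

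For $k>d$, split the columns of a Haar matrix into $\lfloor d/\ell\rfloor$ groups of sizes $\ell_j\in[\ell,2\ell)$. Let $\eta$ give weight $\ell_j/d$ to the sphere spanned by group $j$. Under $\eta\otimes\eta$, the inner product $t=\omega\cdot\omega'$ satisfies
\[
\E t^2=\sum_j\frac{\ell_j^2}{d^2}\cdot\frac1{\ell_j}=\frac1d,\qquad\E t^4=\sum_j\frac{\ell_j^2}{d^2}\cdot\frac3{\ell_j(\ell_j+2)}\le\frac3{d\ell}.
\]
Since $P_2(t)=(dt^2-1)/(d-1)$, we get $\lambda_2=0$. Since $\E V^4\le C/d^2$, we get $\lambda_q\le C/(d\ell)$ for $q\ge4$. We average over $\lceil Ck/(d\ell)\rceil$ independent Haar matrices, which means processing at most $d/\ell+Ck/\ell^2$ subspaces.
\end{proof}

Unlike the balanced scan, this algorithm makes real use of the free seed, from which it rereads each Haar matrix.

\section{Discussion}\label{SecDisc}

\subsection{Non-Examples}\label{SecNon}

A lower bound that allows arbitrary control variates cannot hold when the posterior has a short description. For a regular model of fixed dimension, the Laplace approximation takes $O(\log n)$ bits and has error $O(n^{-1/2})$. The cost is then $n$ for all $\eps\gg n^{-1/2}$. For this reason our results do not address the question in \cite{JPS} about the zig-zag process in fixed dimension.

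The upper limits on memory in Theorems \ref{ThmDense} and \ref{ThmRev} are needed for the same reason. With $O(d^2\log d)$ bits one can store the sufficient statistics of linear regression to any fixed polynomial accuracy. With $O(N\log n)$ bits one can store all the scores $W_{lj}$.

\subsection{Other Notions of Error}

As with the spectral gap, our worst test function may depend on the data and on the algorithm. One function chosen in advance, such as a coordinate of $\theta$, may be much easier to integrate. Our proof also uses nonnegative weights, and we do not know what signed weights can achieve.

\subsection{Free Lunches for Dense Models}

When $m=d^\alpha$ and $k>d^2m$, we do not know whether Corollary \ref{CorDense}(b) gives the right exponent for linear regression. For dense logistic regression, we do not know whether memory $d^{1+\alpha}$ with $0<\alpha<1$ improves on the exponent $2$ at all.

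\appendix

\section{Proof of Theorem \ref{ThmGen}}\label{AppGen}

We first pass from scalar test functions to vector-valued ones.

\begin{lemma}\label{LemFeature}
If $\Psi$ maps $\Theta$ to the unit ball of a Euclidean space, then
\[
\E\big[|\nu(\Psi)-\Pi_z(\Psi)|^2\,\big|\,Z=z\big]\le2\err(z)^2.
\]
\end{lemma}

\begin{proof}
Let $G$ be an independent standard Gaussian vector, and put $f_G(\theta)=|\Psi(\theta)|\,\mathrm{sign}\ip G{\Psi(\theta)}$. Then $|f_G|\le1$ and $\E[Gf_G(\theta)]=\sqrt{2/\pi}\,\Psi(\theta)$. The coordinates of $G$ are orthonormal, so Bessel's inequality gives $(2/\pi)|\eta(\Psi)|^2\le\E\,\eta(f_G)^2$ for every finite signed measure $\eta$. Take $\eta=\nu-\Pi_z$ and average over the seed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmGen}]
Let block $j$ consist of steps $(j-1)b,\dots,jb-1$. Write $\nu=\sum_jw_j\nu_j$, where $\nu_j$ is the normalized measure emitted in block $j$ and $w_j$ is its share of the mass. Blocks with no mass are omitted. Call block $j$ \emph{good} if $\nu_j(g_Z)>\gamma$. Let $\mc B$ be the event that $Z\in\mc G$ and some good block $j\le J_0$ has $|\nu_j(\Phi_Z)|<\rho$.

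Fix the seed, the index $j$ and a state $v\in\{0,1\}^S$. Running block $j$ from state $v$ defines a $b$-query rule, after padding with extra reads and returning a fixed measure if nothing is emitted. The actual $\nu_j$ is the output of one of these $2^S$ rules. Since the seed is independent of $Z$, Assumption \ref{AssWitness}(b) and a union bound give $\P[\mc B]\le1/100$.

By Markov's inequality, $\P[\mc B\mid Z]\le1/8$ outside a set of probability $0.08$. Since $1/2-1/4-0.08>0$, we can fix $z\in\mc G$ with $\err(z)\le\eps$ and $\P[\mc B\mid Z=z]\le1/8$. We drop $z$ from the notation. Put $\Phi_0=\Phi-\Pi(\Phi)$. Let $\Psi=\Phi$ in case (i), and $\Psi=(\Phi_0/2)^{\otimes p}$ in case (ii). Each of the following fails with conditional probability at most $1/8$:
\begin{itemize}
\item $\mc B$ does not occur;
\item there are at most $8(T-n)$ reads, and hence at most $J$ blocks;
\item $|\nu(g)-\Pi(g)|\le4\eps$;
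\item $|\nu(\Psi)-\Pi(\Psi)|\le4\eps$.
\end{itemize}
The last three follow from Markov's inequality and Lemma \ref{LemFeature}. Fix a seed for which all four hold. Then $\nu(g)\ge2\gamma$. Since $g\le1$, the good blocks have total weight $w\ge\gamma$. Each of them has $|\nu_j(\Phi)|\ge\rho$. From now on sums run over good blocks. By the Cauchy--Schwarz inequality, $\sum_jw_j^2\ge w^2/J$.

In case (i), the vectors $\nu_j(\Phi)$ of any two blocks, good or not, have a nonnegative inner product. Hence
\[
(\delta+4\eps)^2\ge|\nu(\Phi)|^2\ge\sum_jw_j^2|\nu_j(\Phi)|^2\ge\gamma^2\rho^2/J.
\]

In case (ii), good blocks satisfy $|\nu_j(\Phi_0)|\ge\rho/2$. Put $u_j=\nu_j(\Phi_0)/|\nu_j(\Phi_0)|$ and $F=\sum_jw_ju_j^{\otimes p}$. Since $p$ is even,
\[
|F|^2=\sum_{j,l}w_jw_l\ip{u_j}{u_l}^p\ge w^2/J.
\]
Discarding the blocks that are not good and applying Jensen's inequality within each remaining block,
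\[
\ip F{\nu(\Phi_0^{\otimes p})}=\sum_jw_j\,\nu\big(\ip{u_j}{\Phi_0}^p\big)\ge\sum_{j,l}w_jw_l\ip{u_j}{\nu_l(\Phi_0)}^p\ge(\rho/2)^p|F|^2.
\]
If $J\le(\gamma/2)(\rho/(2\delta_p))^p$, then also
\[
\ip F{\Pi(\Phi_0^{\otimes p})}\le w\,\delta_p^p\le\frac{w\gamma}{2J}(\rho/2)^p\le\frac12(\rho/2)^p|F|^2.
\]
The left sides of the last two displays differ by at most $2^p\cdot4\eps|F|$. Therefore $\gamma/\sqrt J\le|F|\le8\eps(4/\rho)^p$, which gives the second term of the minimum.
\end{proof}

\section{Proof of Theorem \ref{ThmDense}}\label{AppDense}

\subsection{Strongly Log-Concave Measures}

Let $\mu\propto e^{-V}$ be the posterior given all or some of the observations, and let $X$ be the full design matrix. Since $0<\partial_t^2\psi\le1$, we have $(d/\tau^2)I\preceq\nabla^2V\preceq(d/\tau^2)I+X^\top X$. The Bakry--\'Emery criterion \cite{BGL} and the moment bounds of \cite{AS} give, for locally Lipschitz $f$ and $p\ge2$,
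\begin{equation}\label{EqLSI}
\var_\mu f\le\frac{\tau^2}d\,\mu(|\nabla f|^2),\qquad\|f-\mu(f)\|_p\le C\sqrt{p/d}\ \big\||\nabla f|\big\|_p.
\end{equation}

Integration by parts gives $\mu(\nabla V\cdot(\theta-a))=d$ for every $a\in\R^d$, and $\mu(|\nabla V|^2)=\mu(\tr\nabla^2V)$. Taking $a$ to be the mean and using the Cauchy--Schwarz inequality gives the first inequality in
\begin{equation}\label{EqTrace}
\frac{d^2}{d^2/\tau^2+|X|^2}\le\tr\cov\mu\le\tau^2.
\end{equation}
The second follows from \eqref{EqLSI}. Taking $a$ to be the mode $\hat\theta$ gives $\mu(|\theta-\hat\theta|^2)\le\tau^2$. Since $V(\hat\theta)\le V(0)$ and $\psi\ge0$, we conclude that
\begin{equation}\label{EqMean}
|\mu(\theta)|^2\le2\tau^2+\frac{4\tau^2}d\sum_{i=1}^n\psi(y_i,0).
\end{equation}

\subsection{The Witness}

Let $\bar\theta=\Pi(\theta)$. The posterior varies less along an observed covariate than along a fresh one, and this will be our witness.

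\begin{lemma}\label{LemCavity}
There is a constant $\gamma_0>0$ such that, for large $d$, with probability at least $0.9$,
\[
D:=\Pi\Big(|\theta-\bar\theta|^2-\frac1n|X(\theta-\bar\theta)|^2\Big)\ge\gamma_0.
\]
\end{lemma}

\begin{proof}
We have $D=n^{-1}\sum_iD_i$, where the variables $D_i=\tr\cov\Pi-\var_\Pi(x_i\cdot\theta)$ are identically distributed. By \eqref{EqLSI}, $-\tau^2|x_1|^2/d\le D_1\le\tau^2$, so $D_1$ is uniformly integrable. Limits below are taken along any sequence of models with $d\to\infty$.

Let $\Pi'$ be the posterior without the first observation. Let $a$ be its mean, and put $v=\tr\cov\Pi'$, $u=\theta-a$ and $h=x_1\cdot a$. The vector $x_1$ is independent of $\Pi'$, so \eqref{EqMean} gives $\E h^2=\E|a|^2\le C$. Let $\varrho$ be the law of $x_1\cdot u$ under $\Pi'$, given the data.

If $u,u'$ are independent under $\Pi'$, then by \eqref{EqLSI} both $|u|^2-v$ and $|u-u'|^2-2v$ are $O(d^{-1/2})$ in $L^2$. Averaging over $x_1$ alone, the characteristic function of $\varrho$ therefore satisfies
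\[
\E_{x_1}|\widehat\varrho(t)-e^{-vt^2/2}|^2=\E_{u,u'}e^{-t^2|u-u'|^2/2}-2e^{-vt^2/2}\,\E_ue^{-t^2|u|^2/2}+e^{-vt^2}\le\frac{Ct^2}{\sqrt d}.
\]
Also $\E_{x_1}\int w^4\varrho(dw)=3\Pi'(|u|^4)\le C$. The laws with fourth moment below a given bound form a compact set in the Wasserstein distance $W_2$. On that set, $(\int|\widehat\varrho_1-\widehat\varrho_2|^2e^{-t^2}dt)^{1/2}$ is a continuous metric, and so it is uniformly equivalent to $W_2$. Hence $W_2(\varrho,\mc N(0,v))\to0$ in probability, and the triple $(\varrho,y_1,h)$ is tight.

Put $\mc Z(\varrho,y,h)=\int e^{-\psi(y,h+w)}\varrho(dw)>0$. Let $\mc V(\varrho,y,h)$ be the variance of the probability measure $\mc Z^{-1}e^{-\psi(y,h+w)}\varrho(dw)$. Since $e^{-\psi}$ is bounded and continuous, $\mc Z$ and $\mc V$ are jointly continuous, with $W_2$ in the first argument. By tightness,
\[
\var_\Pi(x_1\cdot\theta)=\mc V(\varrho,y_1,h)=\mc V(\mc N(0,v),y_1,h)+o_\P(1),
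\]
and $1/\mc Z(\varrho,y_1,h)$ is bounded in probability.

We have $d\Pi/d\Pi'\le1/\mc Z(\varrho,y_1,h)$. The Cauchy--Schwarz inequality then gives $|\Pi(f)-\Pi'(f)|^2\le\var_{\Pi'}(f)/\mc Z(\varrho,y_1,h)$. Apply this and \eqref{EqLSI} to $f=|u|^2$ and to $f=e\cdot u$ for unit vectors $e$. We get $\tr\cov\Pi=\Pi(|u|^2)-|\Pi(u)|^2=v+o_\P(1)$. Thus
\[
D_1=\Delta+o_\P(1),\qquad\Delta=v-\mc V(\mc N(0,v),y_1,h).
\]

The Brascamp--Lieb inequality \cite{BGL} bounds $\mc V(\mc N(0,v),y,h)$ by an average of $(1/v+\partial_t^2\psi)^{-1}$, so $\Delta>0$. By \eqref{EqTrace} and our bounds on $\E y_1^2$ and $\E h^2$, there is a fixed compact set, on which $v>0$, that contains $(v,y_1,h)$ with probability at least $0.99$. Let $2\gamma_0>0$ be the minimum of $\Delta$ on this set. Uniform integrability gives $\limsup\E(2\gamma_0-D_1)_+\le0.02\gamma_0$. By Markov's inequality and convexity, $\P[D<\gamma_0]\le\E(2\gamma_0-D_1)_+/\gamma_0\le0.1$ for large $d$.
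\end{proof}

\subsection{Verifying the Assumptions}

Let $\mc G$ be the event that $D\ge\gamma_0$, $\|X\|_{\mathrm{op}}^2\le Cd$ and $\sum_i\psi(y_i,0)\le Cd$. It has probability at least $3/4$ if $C$ is large. On $\mc G$, Inequality \eqref{EqMean} gives $|\bar\theta|\le C$. Round each coordinate of $\bar\theta$ to a multiple of $1/d$, and call the result $\theta^\circ$. It lies in a deterministic set of at most $e^{Cd\log d}$ points, and $|\theta^\circ-\bar\theta|\le d^{-1/2}$.

Let $\omega(\theta)$ be the projection of $(\theta-\theta^\circ)/(2\tau)$ onto the unit ball. This map is $1/(2\tau)$-Lipschitz. Define
\[
\Phi=\omega\omega^\top,\qquad g=c_0\big(|\omega|^2-|X\omega|^2/n\big),
\]
where the constant $c_0\le1$ is chosen so that $|g|\le1$ on $\mc G$.

\emph{Part (a) of Assumption \ref{AssWitness}.} Under $\Pi$, the variable $|\theta-\bar\theta|$ has mean at most $\tau$ and variance at most $\tau^2/d$. Hence
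\begin{equation}\label{EqClip}
\big\||2\tau\omega-(\theta-\bar\theta)|\big\|_2\le C/\sqrt d.
\end{equation}
It follows that $\Pi(g)\ge c_0\gamma_0/(4\tau^2)-C/\sqrt d\ge3\gamma$, for a constant $\gamma>0$.

\emph{Part (b).} Put $b=\lfloor\gamma n/2\rfloor$, $J_0=e^d$ and $\rho^2=c_1/m$. Fix a $b$-query rule and a possible value of $\theta^\circ$, and define $\omega$ using that value. Then $M=\mu(\omega\omega^\top)$ is determined by the transcript. It is positive semidefinite with trace at most $1$, and
\[
\mu\big(|\omega|^2-|X\omega|^2/n\big)=\frac1n\sum_{i=1}^n(\tr M-x_i^\top Mx_i)\le\frac\gamma2+\frac1n\sum_{i\text{ unread}}(\tr M-x_i^\top Mx_i).
\]
A standard Gaussian variable $G$ satisfies $\E e^{\lambda(1-G^2)}=e^\lambda(1+2\lambda)^{-1/2}\le e^{\lambda^2}$ for $\lambda\ge0$. Diagonalizing $M$, the last sum has conditional moment generating function at most $\exp(\lambda^2n|M|^2)$. If $|M|<\rho$, it therefore exceeds $\gamma n/2$ with conditional probability at most $\exp(-\gamma^2n/(16\rho^2))$.

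A union bound over $\theta^\circ$ shows that the probability in part (b) is at most
\[
\exp\Big(Cd\log d-\frac{\gamma^2S}{16\Lambda c_1}\Big).
\]
Since $S\ge d\log d$, this is at most $2^{-S}/(100e^d)$ when $c_1$ is a small constant.

\emph{The conditions in Theorem \ref{ThmGen}.} We have $\ip{\Phi(\theta)}{\Phi(\theta')}=(\omega(\theta)\cdot\omega(\theta'))^2\ge0$. By \eqref{EqClip}, $|\Pi(\omega)|\le C/\sqrt d$. Together with \eqref{EqLSI}, this gives $\Pi(\Phi)\preceq(C/d)I$. So we may take $\delta=C/\sqrt d$, and $\delta\le\rho/2$ when $m\le cd$.

Let $u$ be a matrix with $|u|\le1$. We may assume that it is symmetric. Then $\Pi(|u\omega|^2)=\tr(u^2\Pi(\Phi))\le C/d$, and $|u\omega|$ is a $C$-Lipschitz function of $\theta$. By \eqref{EqLSI}, its $L^p$ norm is at most $C\sqrt{p/d}$. Since $|\nabla(\omega^\top u\omega)|\le|u\omega|/\tau$, a second use of \eqref{EqLSI} shows that we may take $\delta_p=Cp/d$.

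\emph{Conclusion.} If $\eps\le\gamma/4$ and $8T/b\le e^d$, parts (i) and (ii) of Theorem \ref{ThmGen} give the bounds \eqref{EqDense1} and \eqref{EqDense2} for the cost $T$. If $8T/b>e^d$, they hold because $(d/p)^p\le e^d$ for all $p\ge1$. If $\eps>\gamma/4$, they hold for small $c$ because $T\ge n$. \qed

\section{Proof of the Lower Bound in Theorem \ref{ThmSparse}}\label{AppSparse}

Every algorithm costs at least $n$, so we may assume that $S\le N$ and fix $p\in[s]$. We use Bernstein's inequality \cite{BLM} in the following forms. Let $Y$ be a sum of independent centered variables, each bounded by $\beta$, with total variance at most $\sigma^2$. Then for $t>0$ and $q\ge2$,
\begin{equation}\label{EqBern}
\P\big[|Y|>C(\sigma\sqrt t+\beta t)\big]\le2e^{-t},\qquad\|Y\|_q\le C(\sigma\sqrt q+\beta q).
\end{equation}

\subsection{The Witness}

Let $\mc G$ be the event in Lemma \ref{LemSparse}. Put
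\[
g(\theta)=L^{-p}\prod_{l\le p}W_{l\theta_l},
\]
and let $\Phi(\theta)$ be the standard basis vector of $\R^{N^p}$ indexed by $(\theta_1,\dots,\theta_p)$. Thus $\mu(\Phi)$ is the marginal of $\mu$ on the first $p$ coordinates.

The function $\log m_l$ is convex and vanishes at $0$. So on $\mc G$,
\[
\widetilde\Pi(W_{l\theta_l})=(\log m_l)'(\tau)\ge\tau^{-1}\log m_l(\tau)\ge\tau/3.
\]
Since $\widetilde\Pi$ is a product measure, Lemma \ref{LemSparse} gives $\Pi(g)\ge3\gamma$ with $\gamma=(\tau/(3L))^p/4$. It also gives
\[
|\Pi(\Phi)|^2\le2\prod_{l\le p}\frac{m_l(2\tau)}{Nm_l(\tau)^2}\le CN^{-p}=:\delta^2.
\]

\subsection{Short Query Rules}

Put $J_0=N^s$. Let $q=\lceil C_2S\rceil$ for a large constant $C_2$, and set
\[
\eta=\frac\gamma{s2^s},\qquad b=\Big\lfloor\frac{c\,\eta^2n}{\log n}\Big\rfloor,\qquad\rho=c\,S^{-p/2}.
\]
We show that the event in Assumption \ref{AssWitness}(b) has $\P_0$-probability at most $Ce^{-q}$. By \eqref{EqContig} and $S\ge\log N$, this is enough when $C_2$ is large. Fix a $b$-query rule. Write $W_l=A_l+B_l\in\R^N$, where $A_l$ comes from the observations read and $B_l$ from the others.

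\emph{The observations read.} These form an i.i.d.\ sample of size $b$. If a unit vector $a$ has at most $q$ nonzero entries, then \eqref{EqBern} applies to $a\cdot A_l$ with $\sigma^2=b/n$ and $\beta=\Lambda\sqrt{q/n}$. Take a $1/2$-net of the unit sphere on each support of size $\min(q,N)$. This gives at most $(5N)^q$ vectors in all.

Apply \eqref{EqBern} with $t=q+q\log(5N)$. Outside an event of probability $2se^{-q}$, the $\min(q,N)$ entries of each $A_l$ that are largest in absolute value have Euclidean norm at most
\[
C\sqrt q\,\Big(\sqrt{\frac{b\log n}n}+\frac{q\log n}{\sqrt n}\Big)\le\eta\sqrt q.
\]
Here we used $q\le Cn^{1/3}$ and $\eta\ge(\log n)^{-C}$. All other entries of $A_l$ are then at most $\eta$ in absolute value. We restrict attention to such transcripts.

Let $A_l'$ keep only the largest entries above, and put $V_l=A_l'+B_l$. For a tensor $a\in\R^{N^p}$, write
\[
a[V]=\sum_{j_1,\dots,j_p}a(j_1,\dots,j_p)\,V_{1j_1}\cdots V_{pj_p}.
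\]
On $\mc G$, replacing $W$ by $V$ changes $\prod_{l\le p}W_{l\theta_l}$ by at most $p\eta(L+1)^{p-1}\le\gamma L^p/2$. So on $\mc G$, the inequality $\mu(g)>\gamma$ implies
\begin{equation}\label{EqChaos}
\mu(\Phi)[V]>\gamma L^p/2=(\tau/3)^p/8.
\end{equation}

\emph{The unread observations.} Condition on the transcript and on all the responses. Under $\P_0$, the tensor $\mu(\Phi)$ is then fixed and $V_1,\dots,V_p$ are independent. For $a\in\R^N$, Inequality \eqref{EqBern} applies to $a\cdot B_l$ with $\sigma=|a|$ and $\beta=\Lambda|a|\sqrt{N/n}$. Since $qN\le n$ and $|A_l'|\le\sqrt q$, we get $\|a\cdot V_l\|_q\le C\sqrt q\,|a|$.

Now let $a$ be a tensor. Apply this bound to $V_1$ given the other vectors, and then use the triangle inequality in $L^{q/2}$:
\[
\|a[V]\|_q^2\le Cq\,\Big\|\sum_j\big(a(j,\cdot)[V_2,\dots,V_p]\big)^2\Big\|_{q/2}\le Cq\sum_j\big\|a(j,\cdot)[V_2,\dots,V_p]\big\|_q^2.
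\]
By induction, $\|a[V]\|_q\le(Cq)^{p/2}|a|$. Suppose that $|\mu(\Phi)|<\rho$, and choose the constant in $\rho$ so that $e(Cq)^{p/2}\rho\le(\tau/3)^p/8$. By Markov's inequality for the $q$th moment, \eqref{EqChaos} has conditional probability at most $e^{-q}$. This verifies Assumption \ref{AssWitness}.

\subsection{Conclusion}

For $\eps\le\gamma/4$, Theorem \ref{ThmGen}(i) gives
\[
\Cost(S,\eps)\ge\frac b8\min\Big\{N^s,\ \frac{\gamma^2\rho^2}{(\delta+4\eps)^2}\Big\}\ge\frac n{(\log n)^C}\cdot\frac{\min(N^p,k)}{S^p}.
\]
For $\eps>\gamma/4$ we have $k\le(\log n)^C$, and the same bound follows from $\Cost\ge n$. \qed

\section{Proof of Theorem \ref{ThmRev}}\label{AppRev}

Let $\err_t$ be the error of the output at time $t$. We first show that, for even $t_0\le t$ and every dataset,
\begin{equation}\label{EqMono}
t_0\err_{t_0}^2\le2t\err_t^2.
\end{equation}
Fix $f$, and let $\varrho$ be the spectral measure on $[-1,1]$ of the function $x\mapsto Q(x,f)-\Pi(f)$. The mean squared error at time $t$ is $t^{-1}\int G_t\,d\varrho$, where
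\[
G_t(\lambda)=1+2\sum_{j\ge1}(1-j/t)_+\lambda^j.
\]
For $\lambda\ge0$ this is nondecreasing in $t$. For $\lambda<0$,
\[
G_t(\lambda)=\frac{1+\lambda}{1-\lambda}+\frac{2|\lambda|(1-\lambda^t)}{t(1-\lambda)^2}.
\]
The second term is nonnegative. For even $t$ it is at most $(1+\lambda)/2$, and hence at most the first term. So $G_{t_0}\le2G_t$ on $[-1,1]$, which proves \eqref{EqMono}.

Take $t_0=2\lceil n/r\rceil\le4n/r$, and put $\eps_0^2=\eps^2(n+rt)/n$. If $\eps_0>1$ there is nothing to prove. Otherwise, by \eqref{EqMono}, the output at time $\min(t,t_0)$ is $\eps_0$-accurate. It has cost at most $5n$, and it needs at most $2S$ bits, including a counter of transitions. Thus
\[
\Cost(2S,\eps_0)\le5n.
\]

In case (a), Inequality \eqref{EqDense1} gives $\min(d,\eps_0^{-2})\le Cm$. If $m\le cd$ with $c$ small, this forces $\eps_0^{-2}\le Cm$. In case (b), the term $p=1$ of Theorem \ref{ThmSparse} gives $\min(N,\eps_0^{-2})\le S(\log n)^{C'}$ for a constant $C'$. If $S\le N/(\log n)^C$ with $C>C'$, this forces $\eps_0^{-2}\le S(\log n)^{C'}$. Since $\eps_0^{-2}=nk/(n+rt)$, both claims follow. \qed

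\end{document}
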